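\documentclass{article}
\usepackage{a4wide}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{tabularx}

\newcommand{\E}{\mathbb{E}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\MSE}{\operatorname{MSE}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}

\title{Deriving the accuracy of likelihood-free inference\\ from one identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a likelihood is available only through simulation, the accuracy of a
posterior expectation depends on where the simulations are run. Forrow and Baker
found the leading term of the mean squared error and the allocation of
simulations that minimizes it. Their derivation expands a ratio whose denominator
can vanish, and rigorous treatments of such expansions usually add a separate
estimate for small denominators. Here we give a short, complete proof that needs
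neither the expansion nor that estimate. We write the error exactly as a sum with
a deterministic denominator. Used twice, this identity shows that the error is
linear up to a quadratic remainder for every outcome of the simulations. One
fourth moment then gives the bias, variance and mean squared error with explicit
constants, and completing a square gives the allocation. The argument carries
over to independent and stratified sampling of continuous parameters.
\end{abstract}

\section{Introduction}

Many scientific models are easy to simulate but have likelihoods that cannot be
computed. Bayesian inference for these models replaces the likelihood by the
frequency with which simulations reproduce the data. Since simulations are
costly, it matters how a fixed number of them is spread over parameter space.

Forrow and Baker~\cite{FB} answered this question for the mean squared error
(MSE) of a posterior expectation. Their main result, Eqs.~18 and~19
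of~\cite{FB}, gives the asymptotic error on a finite parameter space and the
allocation that minimizes it. The difficulty in proving it comes from
normalization. The estimator is a ratio, and its denominator may be small or
zero at any sample size.

This paper gives a proof in which that denominator is never estimated from below.
We state the result in Section~\ref{s:setting} and review earlier arguments in
Section~\ref{s:earlier}. Section~\ref{s:discrete} contains the whole proof, and
Section~\ref{s:continuous} applies it to sampled parameters. The supplement
treats two cases outside the assumptions of the original derivation: allocations
with small counts and weights with infinite variance. The main proof does not
depend on it.

\subsection{Estimating posterior expectations}
\label{s:setting}

Consider parameters $\theta_1,\dots,\theta_k$ with prior probabilities $\pi_i$
and likelihoods $p_i=p(x^*|\theta_i)$ for the observed data $x^*$, and suppose
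that $\mu=\sum_i\pi_ip_i>0$. At $\theta_i$ we run a predetermined number
$n_i\ge1$ of simulations, of which a fraction $\hat p_i$ return $x^*$. All
simulations are independent. For a target function with values
$f_i=f(\theta_i)\in\mathbb{R}^d$, the posterior expectation and its estimate are
\begin{equation}
\bar f=\frac{\sum_i\pi_ip_if_i}{\sum_i\pi_ip_i},
\qquad
\hat f=\frac{\sum_i\pi_i\hat p_if_i}{\sum_i\pi_i\hat p_i}.
\label{e:estimator}
\end{equation}
If the second denominator is zero, we set $\hat f$ to an arbitrary fixed value
$c$. Let $B$ be the diameter of the convex hull of $f_1,\dots,f_k$ and $c$. Both
$\bar f$ and $\hat f$ always lie in this hull.

\begin{table}[ht]
\centering
\begin{tabularx}{\linewidth}{l X}
Symbol & Definition\\
\hline
$N$, $n$ & Total budget $\sum_in_i$ and smallest count $\min_in_i$\\
$e$, $\MSE$ & Error $\hat f-\bar f$ and its mean square $\E|e|^2$\\
$|X|$, $\|X\|_r$ & Euclidean norm and $(\E|X|^r)^{1/r}$\\
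$\var(X)$ & $\E|X-\E X|^2$
\end{tabularx}
\caption{Symbols shared by all sections.}
\label{t:notation}
\end{table}

With the notation of Table~\ref{t:notation}, define
\begin{equation}
a_i=\frac{\pi_i\sqrt{p_i(1-p_i)}\,|f_i-\bar f|}{\mu},
\qquad A=\sum_ia_i,
\qquad V=\sum_i\frac{a_i^2}{n_i}.
\end{equation}
The result of~\cite{FB} has two parts.
\begin{enumerate}
\item \textit{Accuracy.} As $n\to\infty$,
\begin{equation}
|\E e|=O(n^{-1}),\qquad
\var(\hat f)=V+O(n^{-3/2}),\qquad
\MSE=V+O(n^{-3/2}).
\label{e:accuracy}
\end{equation}
\item \textit{Allocation.} If $A>0$, the unique minimizer of $V$ over real
$n_i\ge0$ with sum $N$ is
\begin{equation}
n_i=\frac{Na_i}{A}\ \propto\ \pi_i\sqrt{p_i(1-p_i)}\,|f_i-\bar f|.
\label{e:allocation}
\end{equation}
\end{enumerate}
In the second part we read $0/0$ as $0$ and a positive number over $0$ as
$\infty$. If $A=0$, then $V=0$ for every allocation.

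\subsection{Earlier derivations}
\label{s:earlier}

\begin{table}[ht]
\centering
\begin{tabularx}{\linewidth}{l X X}
References & Treatment of the denominator & Outcome\\
\hline
\cite{FB,Llorente,Prescott} & Taylor expansion
 & Leading term, with a formal remainder\\
\cite{Cramer,Jeunen} & Split on an event and bound its probability
 & Leading term and remainder bound\\
\cite{Branchini} & Expansion and inverse moments
 & Leading term and remainder bound\\
\cite{Agapiou,Doukhan} & View the ratio as a weighted average
 & Order of the error\\
Section~\ref{s:discrete} & Use the weighted-average identity twice
 & Leading term and remainder bound
\end{tabularx}
\caption{Ways of controlling the error of a ratio estimator.}
\label{t:earlier}
\end{table}

Table~\ref{t:earlier} compares the available approaches. Forrow and Baker use
the delta method, compute two variances and a covariance, recombine them, and
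optimize with a Lagrange multiplier. They do not bound the moments of the Taylor
remainder or define the estimate when nothing is accepted. Prescott et
al.~\cite{Prescott} and Llorente et al.~\cite{Llorente} make similar expansions
for importance sampling. Rigorous moment expansions go back at least to
Cram\'er~\cite[Section 27.7]{Cramer}, and David and Sukhatme~\cite{David} treat
the ratio estimator of survey sampling.

The shortest earlier argument we know that controls the remainder is that of
Jeunen and Gupta~\cite[proof of Theorem 3.1]{Jeunen}, for identically distributed
bounded weights. Like us, they compare the error with a linear statistic in mean
square. Their remainder contains the reciprocal of the average weight. They
therefore split on whether this average is at least $1/2$, using two fourth
moments and the Cauchy--Schwarz inequality on one event and Hoeffding's
inequality on the other. Our proof removes the split and the concentration
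inequality, and needs only the fourth moment of a binomial proportion.

The ingredients we use are classical. The expectation of
Eq.~\ref{e:difference} below is the bias formula of Hartley and
Ross~\cite{Hartley}. Doukhan and Lang~\cite{Doukhan} and Agapiou et
al.~\cite[Theorem 2.1]{Agapiou} combine this kind of rearrangement with the fact
that the estimate is a weighted average to bound the order of the error. Our
first inequality is their idea. The simplification comes from putting that
inequality back into the identity before taking any expectation, which yields the
exact leading term. Finally, Eq.~\ref{e:allocation} is a Neyman
allocation~\cite{Neyman}, and our last step is Stuart's Cauchy--Schwarz
argument~\cite{Stuart} written as a sum of squares.

\section{Allocating simulations to discrete parameters}
\label{s:discrete}

By Eq.~\ref{e:estimator},
\[
\sum_i\pi_i\hat p_i(f_i-\hat f)=0,
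\qquad
\sum_i\pi_ip_i(f_i-\hat f)=-\mu e.
\]
The first equation also holds when the denominator of $\hat f$ vanishes, since
every $\pi_i\hat p_i$ is then zero. Subtracting, and writing
$u_i=\pi_i(\hat p_i-p_i)/\mu$, gives the identity
\begin{equation}
e=\sum_iu_i(f_i-\hat f).
\label{e:identity}
\end{equation}
Let $L=\sum_iu_i(f_i-\bar f)$ be the same sum with $\bar f$ in place of $\hat f$.
The $u_i$ are independent and centered, with variances
$\pi_i^2p_i(1-p_i)/(\mu^2n_i)$, so $\E L=0$ and $\E|L|^2=V$. The two sums differ
by
\begin{equation}
L-e=e\sum_iu_i.
\label{e:difference}
\end{equation}
Put $T=\sum_i|u_i|$. Eq.~\ref{e:identity} gives $|e|\le BT$, and inserting this
in Eq.~\ref{e:difference} gives, for every outcome,
\begin{equation}
|e-L|\le BT^2.
\label{e:pointwise}
\end{equation}

To average this bound, note that independent copies $\xi_1,\dots,\xi_m$ of a
centered random vector with finite fourth moment satisfy
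\begin{equation}
\E\bigg|\frac1m\sum_{j=1}^m\xi_j\bigg|^4\le\frac{3\,\E|\xi_1|^4}{m^2}.
\label{e:fourth}
\end{equation}
Indeed, when the fourth power of the sum is multiplied out, terms in which some
index appears exactly once have mean zero. At most $3m^2$ terms remain, each with
mean at most $\E|\xi_1|^4$ by H\"older's inequality. In particular,
$\E(\hat p_i-p_i)^4\le3/n^2$. Since the $\pi_i$ sum to one, convexity gives
$T^4\le\mu^{-4}\sum_i\pi_i(\hat p_i-p_i)^4$, and hence
\begin{equation}
\|e-L\|_2\le\varepsilon,
\qquad\text{where}\quad
\varepsilon=\frac{\sqrt3\,B}{\mu^2n}.
\label{e:close}
\end{equation}

The size of the mean, the standard deviation and the root mean square are all
seminorms bounded by $\|\cdot\|_2$. Each therefore changes by at most
$\varepsilon$ when $L$ is replaced by $e$:
\begin{equation}
|\E e|\le\varepsilon,\qquad
\Big|\sqrt{\var(\hat f)}-\sqrt V\Big|\le\varepsilon,\qquad
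\Big|\sqrt{\MSE}-\sqrt V\Big|\le\varepsilon.
\label{e:explicit}
\end{equation}
As $V\le B^2/(4\mu^2n)$, the variance and the MSE are both within
$2\varepsilon\sqrt V+\varepsilon^2=O(n^{-3/2})$ of $V$. This proves
Eq.~\ref{e:accuracy}.

For the allocation, expanding the squares verifies that
\begin{equation}
V=\frac{A^2}{N}+\sum_i\frac1{n_i}\left(a_i-\frac{An_i}{N}\right)^2.
\label{e:square}
\end{equation}
Thus $V\ge A^2/N$, with equality exactly when Eq.~\ref{e:allocation} holds. This
completes the proof. \hfill$\square$

\subsection{Variances alone do not determine the error}

Eq.~\ref{e:fourth} is the only place where we use more than means, variances and
independence. Some such input is necessary. Take two equally probable parameters
with $(p_1,p_2)=(1/2,1)$ and $(f_1,f_2)=(1,0)$. Replace $\hat p_1$ by a variable
that equals $0$ and $1$ with probability $1/(2n_1)$ each and equals $1/2$
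otherwise. Its mean and variance are those of the binomial proportion, but now
$\MSE=5/(72n_1)$, whereas $V=4/(81n_1)$. So the second moments computed in the
delta method cannot establish Eq.~\ref{e:accuracy} by themselves.

\section{Sampling continuous parameters}
\label{s:continuous}

The companion results of~\cite[Supplement Section S5]{FB} concern parameters
drawn at random. Let $\theta_1,\dots,\theta_N$ be independent draws from a
density $q$ that is positive almost everywhere that $p(\theta)p(x^*|\theta)$ is
positive. Let $I_j$ indicate that the simulation at $\theta_j$ returns $x^*$.
With $\mu=p(x^*)>0$, set
\begin{equation}
w_j=\frac{p(\theta_j)I_j}{\mu\,q(\theta_j)},\qquad
y_j=w_j\big(f(\theta_j)-\bar f\big),\qquad
U=\frac1N\sum_j(w_j-1),\qquad
L=\frac1N\sum_jy_j.
\end{equation}
Then $\E w_j=1$ and $\E y_j=0$. The estimate is
$\hat f=\sum_jw_jf(\theta_j)/\sum_jw_j$, in which $\mu$ cancels, or $c$ if all
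weights vanish. In both cases $L-e=Ue$, which is Eq.~\ref{e:difference} again.

Suppose first that $\E w_1^4<\infty$ and that $f$ is bounded, so that $|e|\le B$
for a constant $B$. Using the identity once gives $|e|\le|L|+B|U|$, and using it
again gives $|e-L|\le|U|(|L|+B|U|)$. By the Cauchy--Schwarz inequality and
Eq.~\ref{e:fourth},
\begin{equation}
\|e-L\|_2\le\|U\|_4\big(\|L\|_4+B\|U\|_4\big)=O(N^{-1}).
\label{e:close_continuous}
\end{equation}
Eq.~\ref{e:accuracy} follows as before, with $n=N$ and
\begin{equation}
V=\E|L|^2=\frac1N\int\frac{a(\theta)^2}{q(\theta)}\dd\theta,
\qquad
a(\theta)=\frac{p(\theta)\sqrt{p(x^*|\theta)}\,|f(\theta)-\bar f|}{\mu}.
\label{e:V_continuous}
\end{equation}
Integrals involving $q$ are over $\{q>0\}$, outside which $a$ vanishes almost
everywhere. If $A=\int a\dd\theta$ is positive and finite, the counterpart of
Eq.~\ref{e:square} is
\begin{equation}
NV=A^2+\int\frac{(a-Aq)^2}{q}\dd\theta,
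\end{equation}
so the optimal density is $q=a/A$. This density violates the positivity condition
only if $f=\bar f$ on a set of positive posterior probability. In that case the
mixtures $(1-t)a/A+tp(\theta)$ have $NV\le A^2/(1-t)$ and approach the infimum as
$t\downarrow0$.

Stratification needs no further argument. Fix a partition into finitely many
strata, and draw $n_s$ parameters from a density $q_s$ on stratum $s$, with the
same positivity and moment conditions there. Define $w_{s,j}$ and $y_{s,j}$ using
$q_s$, and let $1+U$ and $L$ be the sums of their respective stratum averages.
Then $L-e=Ue$ and $\E U=0$, $\E L=0$, so $U$ and $L$ are finite sums of centered
averages. Eq.~\ref{e:close_continuous} holds with $n=\min_sn_s$ in place of $N$,
giving Eq.~\ref{e:accuracy} with $V=\sum_s\var(y_{s,1})/n_s$.

The optimal density can itself have heavy-tailed weights. For $q=a/A$,
\[
\E w_1^2=\frac A\mu\int
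\frac{p(\theta)\sqrt{p(x^*|\theta)}}{|f(\theta)-\bar f|}\dd\theta,
\]
which diverges in the first continuous example of~\cite{FB}, where
$f(\theta)=\theta$. Neither their expansion nor Eq.~\ref{e:close_continuous}
applies there. Supplement Section~\ref{app:heavy} shows that
Eq.~\ref{e:V_continuous} is still the leading term of the variance and the MSE.

\section{Discussion}

The accuracy formula of Forrow and Baker follows from replacing $\hat f$ by
$\bar f$ in the exact identity $e=\sum_iu_i(f_i-\hat f)$, and the same identity
bounds the cost of the replacement. It also explains the allocation. Up to the
common factor $1/\mu$, an error in $\hat p_i$ enters the estimate multiplied by
$\pi_i(f_i-\bar f)$ to first order, and one simulation has standard deviation
$\sqrt{p_i(1-p_i)}$. The best $n_i$ is proportional to the size of their product.

The proof gives somewhat more than the original statement.
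Eq.~\ref{e:explicit} holds at every sample size, allows vector-valued targets,
and has no explicit dependence on the number of parameters. Its factor
$\mu^{-2}$ can, however, be pessimistic when acceptances are rare.

We have assumed that the design is fixed before any simulation is run. Adaptive
allocation, and the limit of ever finer strata that is discussed informally
in~\cite{FB}, are not covered. Eq.~\ref{e:pointwise} may help with the former,
since it holds for any nonnegative likelihood estimates, however they are
produced.

\clearpage
\begin{center}
{\Large Supplementary material}
\end{center}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

\section{Allocations with small counts}
\label{app:small}

Eq.~\ref{e:allocation} minimizes the leading term $V$. Here we show, for $A>0$,
that it is also asymptotically optimal for the exact MSE among all positive
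integer allocations, including those in which some counts stay bounded:
\begin{equation}
\lim_{N\to\infty}\ N\min_{n_1+\dots+n_k=N}\MSE=A^2.
\label{e:true_optimum}
\end{equation}

For the upper bound, give each parameter $\lceil N^{2/3}\rceil$ simulations and
divide the rest in proportion to the $a_i$, up to rounding. Then
$n_i/N\to a_i/A$, so $NV\to A^2$. Also $\sqrt N\varepsilon\to0$, so
$N\MSE\to A^2$ by Eq.~\ref{e:explicit}.

For the lower bound, let $W=1+\sum_iu_i\ge0$. Eq.~\ref{e:difference} says that
$L=We$, so H\"older's inequality gives
\[
V=\E\Big[(|e|^2)^{1/3}(W|L|^2)^{2/3}\Big]
\le\MSE^{1/3}\big(\E[W|L|^2]\big)^{2/3}.
\]
Mixed third moments of the $u_i$ vanish, and
$\E(\hat p_i-p_i)^3=p_i(1-p_i)(1-2p_i)/n_i^2$. Therefore
\[
\E[W|L|^2]=V+\sum_i\frac{a_i^2\,\pi_i(1-2p_i)}{\mu n_i^2}\le V+CV^2,
\qquad C=\max_{i:\,a_i>0}\frac{\pi_i}{\mu a_i^2}.
\]
Every allocation thus satisfies $\MSE\ge V/(1+CV)^2$, with $A^2/N\le V\le A^2$.
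The function $v/(1+Cv)^2$ increases and then decreases on $v>0$. Its minimum on
this interval is therefore at an endpoint, and at the left endpoint once $N$ is
large. Hence $N\MSE\ge A^2/(1+CA^2/N)^2$ for all allocations of a large budget,
which proves Eq.~\ref{e:true_optimum}.

\section{Weights with infinite variance}
\label{app:heavy}

Consider independent sampling as in Section~\ref{s:continuous}, and replace the
assumptions on $f$ and $\E w_1^4$ by
\begin{equation}
\E|y_1|^2<\infty,
\qquad
M=\E\big[I_1|f(\theta_1)-\bar f|^2\big]<\infty.
\end{equation}
The first condition says that $V$ is finite. The second holds whenever $f$ is
bounded. We show that $\sqrt N\|e-L\|_2\to0$. The seminorm argument of
Section~\ref{s:discrete} then gives $\var(\hat f)=V+o(N^{-1})$ and
$\MSE=V+o(N^{-1})$. With so few moments we do use the customary split, on the
event $G=\{U\ge-1/2\}$.

On $G$ we have $|e-L|=h|L|$, where $h=|U|/(1+U)$. Set $h=0$ off $G$. Then
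$h\le\min(1,2|U|)$, so $\|h\|_4\to0$ by the law of large numbers and bounded
convergence. Given $\eta>0$, truncate and recenter to write $y_j=y_j'+y_j''$,
with both parts centered, $y_j'$ bounded and $\|y_j''\|_2\le\eta$. If $L'$ is the
average of the $y_j'$, then
\[
\sqrt N\|hL\|_2\le\sqrt N\|L'\|_4\|h\|_4+\eta.
\]
The factor $\sqrt N\|L'\|_4$ is bounded by Eq.~\ref{e:fourth}. Since $\eta$ is
arbitrary, $\sqrt N\|hL\|_2\to0$.

Off $G$ we have $|U|\le1$, so $|e-L|\le|e|$. Because $\hat f$ is either $c$ or a
weighted average of accepted values,
\[
|e|^2\le|c-\bar f|^2+\sum_jI_j|f(\theta_j)-\bar f|^2.
\]
The function $\lambda\mapsto\E\exp(\lambda(1/2-w_1))$ equals $1$ at zero and, by
dominated convergence, has right derivative $-1/2$ there. Fix $\lambda>0$ at
which its value $\rho$ is less than $1$. The indicator of $G^c$ is at most
$\prod_j\exp(\lambda(1/2-w_j))$, and each factor is at most $\exp(\lambda/2)$.
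By independence,
\[
\E\big[|e|^2\one_{G^c}\big]
\le|c-\bar f|^2\rho^N+NM\exp(\lambda/2)\rho^{N-1}=o(N^{-1}).
\]
Adding the contributions of $G$ and $G^c$ proves the claim.

\end{document}
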